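\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\SRF}{\mathsf{SRF}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vpsi}{\boldsymbol{\psi}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\partial^{*}}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
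\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{constraint}[theorem]{Constraint}
\newtheorem{exam}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Simultaneous Rational Function Codes:\\
Bounded List Size for Large Multiplicities\\ in Large Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how many codewords of a simultaneous rational function
code with multiplicities and poles can lie near one received word. The code
evaluates $\ell$ fractions, with numerators of degree less than $d_f$ and a
common denominator of degree less than $d_g$, at points of total multiplicity
$L$. Given $0<\eps\le1$, we assume that the average multiplicity is at least a
constant $c(\eps)$ and that the characteristic is at least $c(\eps)L$. The
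evaluation points, the poles and the errors are arbitrary.

First, we prove that at most $\exp(O(\eps^{-2}))$ codewords lie within distance
$L-d_f-d_g-\eps L$ of any received word. Then, for $d_g\le d_f$, we show that
after discarding an exponentially small fraction of the code, at most
$\exp(O(\eps^{-3}))$ codewords lie within distance $L-d_f-d_g/\ell-\eps L$. This
radius is optimal up to $O(\eps L)$, and for $\ell>1$ it can exceed the minimum
distance.

Both results follow from one theorem, in which the radius allowed to each
codeword is the distance to its nearest neighbour minus $\eps L$. The bounds are
combinatorial, and do not depend on the length, the field size or $\ell$.
\end{abstract}

\section{Introduction}

The solution of a nonsingular linear system over $\F_q[x]$ is a vector
$\vf/g=(f_1/g,\ldots,f_\ell/g)$ of rational functions with one denominator. Its
computation can be shared among $n$ nodes: node $j$ expands the solution around
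a point $\alpha_j$ to precision $\lambda_j$, and a central node recovers $\vf/g$
from the expansions. When some nodes are faulty, this last step is a decoding
problem for a \emph{simultaneous rational function code} (SRF code)
\cite{GLLZ23,AGL25}. Its main parameters are the total precision
$L=\sum_j\lambda_j$ and strict bounds $d_f,d_g$ on the degrees of $\vf$ and $g$.

\paragraph{Context of this paper}
Abbondati, Guerrini and Lebreton \cite{AGL25} study these codes when $g$ may
vanish at the evaluation points. They show that the minimum distance is at least
$L-d_f-d_g+2$, with equality under a condition on the multiplicities. They also
bound the failure probability of a decoder facing $t_v$ fixed valuation errors
and $t_e$ random evaluation errors, as long as
\begin{equation}\label{eq:source}
t_e\le\frac{\ell}{\ell+1}\,(L-d_f-d_g+1-2t_v).
\end{equation}
Some failures are unavoidable there, because several codewords may be close to
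the received word. We ask how many there can be.

For $d_g>1$ the code is not linear, and this affects the question in two ways.
The linear span of $m$ candidates has a denominator of degree about $md_g$, which
is too large for the arguments used with polynomial codes. Moreover, codewords
are not all equally far from their neighbours. The code has about
$q^{\ell d_f+d_g}$ elements, so counting leaves room for a radius of
$L-d_f-d_g/\ell$, well above the minimum distance when $\ell>1$.

Multiplicities are motivated in \cite{AGL25} by the speed of lifting algorithms.
We show that, in large characteristic, they also keep the number of candidates
bounded.

\paragraph{Previous results}
In the polynomial case $d_g=1$, codes with large multiplicities in large
characteristic are list decodable up to capacity \cite{GW13,Kop15}, with lists
of constant size \cite{KRSW23} and even of size $O(1/\eps)$ at gap $\eps$
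\cite{CZ25}. The closest result to ours is due to Lei, Gu and Zhang
\cite[Theorem~1.2]{LGZ26}, who use the same metric as we do. For $\ell=d_g=1$,
equal multiplicities $\Omega(\eps^{-2})$ and characteristic at least $d_f$, they
bound the list at radius $L-d_f-\eps L$ by $\lceil4/\eps\rceil$.

Without multiplicities, Reed--Solomon codes over prime fields have lists of
polynomial size up to capacity \cite{BCPZZ26,Jer26}, but not always of bounded
size \cite[Theorem~1.2]{AGG26}. If the characteristic is unrestricted, lists can
be superpolynomial for every fixed multiplicity \cite[Proposition~8.5]{LGZ26}.
A bounded list size therefore cannot hold for all SRF codes.

When $d_g$ is proportional to $L$ and the points are arbitrary, the best bound we
know of is Johnson's (see \cite{BP09} for this metric), which stops at radius
$L-\sqrt{L(d_f+d_g-2)}$. For random simple points, the puncturing theorem of
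\cite{FKS22} does not require linearity, but it needs an agreement that is a
constant factor larger than $d_f+d_g$. The threshold $d_f+d_g/\ell$ appears in
\cite{OS07,GLZ20}, in connection with the uniqueness of the reconstruction.

\paragraph{Contributions of this paper}
Assume that the average multiplicity $L/n$ and the ratio of the characteristic to
$L$ exceed a constant depending only on $\eps$ (Constraint~\ref{cst:main}). For
all evaluation points and all received words, we prove the following.
\begin{itemize}
\item The number of codewords whose distance to the received word is smaller, by
at least $\eps L$, than the distance to their nearest neighbour is bounded in
terms of $\eps$ alone: see Theorem~\ref{thm:main}.
\item Lists have size $\exp(O(\eps^{-2}))$ at radius $L-d_f-d_g+2-\eps L$: see
Theorem~\ref{thm:mindist}. To our knowledge this is new even for $\ell=1$ and
without poles.
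\item If $d_g\le d_f$, a subcode containing almost all codewords has bounded
lists at radius $L-d_f-d_g/\ell-2\eps L$, and this radius is optimal up to
$3\eps L$: see Theorem~\ref{thm:beyond}.
\end{itemize}
We do not give an algorithm computing the list. Nor do we claim that the
dependence on $\eps$ is optimal: for $\ell=d_g=1$ the bound of \cite{LGZ26} is much
smaller.

The proof replaces the linear span of the candidates by a space of products of
determinants. Take $\ell=1$ and $2N$ candidates $f_i/g_i$. Each way of pairing
them gives a product of $N$ determinants $g_if_{i'}-g_{i'}f_i$, of degree less
than $N(d_f+d_g)$. If $a$ candidates agree with the received word at a point, a
suitable pairing vanishes there to order $\lfloor a/2\rfloor$. A single pairing
need not suit every point. We show, however, that for well chosen candidates the
\emph{average} order of vanishing in the span of all the products is nearly as
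large, whatever linear relations the products satisfy. A Wronskian then has more
zeros than its degree allows.

The Wronskian inequality is that of Guruswami and Kopparty \cite{GK16}. Averaging
orders of vanishing over a space of forms is a method from Diophantine
approximation \cite{FW94,CZ04}, and controlling such averages by Hermitian
operators is a standard stability criterion \cite{Kly98}. Our choice of
candidates uses an exponential tilt to reduce a covariance, in the spirit of
\cite{Eld20}.

\subsection{Notations and preliminary definitions}

We follow \cite{AGL25}. Let $p$ be the characteristic of $\F_q$, let
$\alpha_1,\ldots,\alpha_n\in\F_q$ be distinct and let
$\lambda_1,\ldots,\lambda_n\ge1$. Put $T_j=x-\alpha_j$,
$M=\prod_jT_j^{\lambda_j}$ and $L=\sum_j\lambda_j$. We write $\partial$ for the
degree of a polynomial, or the largest degree in a vector. We write $\nu_j$ for
the order of vanishing at $\alpha_j$ truncated at $\lambda_j$, or the smallest
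such order in a vector. We fix $\ell,d_f,d_g\ge1$ with $d_f+d_g\le L+1$.

For $\bF=(g,\vf)$ and $\bG=(\varphi,\vpsi)$ in $\F_q[x]^{\ell+1}$, we set
\[
\sd(\bG)=\max\{\partial(\varphi)-d_g+1,\ \partial(\vpsi)-d_f+1\},
\qquad [\bF,\bG]=g\vpsi-\varphi\vf .
\]
Thus $\sd(\bG)\le0$ means that $\bG$ meets the degree bounds. If $g\ne0$, then
$[\bF,\bG]=0$ exactly when $\bG\in\F_q(x)\bF$.

\begin{defi}[SRF code with poles]
The code $\SRF^\infty_\ell(M;d_f,d_g)$ consists of the encodings of the vectors
$\bF=(g,\vf)$ with $g$ monic, $\sd(\bF)\le0$ and $\gcd(g,f_1,\ldots,f_\ell)=1$.
The $j$-th symbol of the encoding is
\[
\Bigl(v,\ \vf/(g/T_j^{v})\bmod T_j^{\lambda_j-v}\Bigr),\qquad v=\nu_j(g),
\]
with second entry $(1,\ldots,1)$ if $v=\lambda_j$.
\end{defi}

The encoding is injective \cite{GLLZ23}, so we call $\bF$ itself a codeword.
Distinct codewords are not proportional over $\F_q(x)$.

\begin{defi}[Distance]
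A \emph{received word} is a sequence $\bR=(v_j,\vr_j)_{1\le j\le n}$ with
$0\le v_j\le\lambda_j$ and $\vr_j\in\F_q[x]^\ell$, such that
$\vr_j(\alpha_j)\neq0$ whenever $v_j>0$. For a codeword $\bF$ we put
\[
\mu_j(\bF)=\nu_j\bigl(T_j^{v_j}\vf-g\vr_j\bigr),\qquad
d(\bF,\bR)=L-\sum_{j=1}^n\mu_j(\bF).
\]
\end{defi}

These are the reduced received words and the distance of \cite[\S4]{AGL25}. Each
codeword is a received word, and two codewords are at distance
$L-\partial(\gcd(M,[\bF,\bF']))$.

\begin{prob}\label{prob}
For which radii $t$ is the number of codewords with $d(\bF,\bR)\le t$ bounded
independently of $\bR$, $L$, $q$ and $\ell$?
\end{prob}

Section~\ref{sec:lists} states our answer to Problem~\ref{prob} and studies the
key equations of a codeword in the list. Section~\ref{sec:analysis} proves the
main theorem. Section~\ref{sec:fixed} deduces the two results for a fixed radius.

\section{Lists of Simultaneous Rational Function Codes}\label{sec:lists}

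\subsection{Local distance}

\begin{defi}
The \emph{local distance} of a codeword $\bF$ is
\[
\delta(\bF)=\min\bigl\{L-\partial(\gcd(M,[\bF,\bG])):\
\bG\in\F_q[x]^{\ell+1},\ \sd(\bG)\le0,\ [\bF,\bG]\ne0\bigr\}.
\]
\end{defi}

\begin{lemma}\label{lm:local}
Every codeword satisfies
$L-d_f-d_g+2\le\delta(\bF)\le L-\partial(\gcd(g,M))$. If $q\ge n+2$, then
$\delta(\bF)$ is the distance from $\bF$ to the nearest other codeword.
\end{lemma}

\begin{proof}
The lower bound holds because $\partial([\bF,\bG])\le d_f+d_g-2$. The vector
$\bG=(0,1,0,\ldots,0)$ gives the upper bound.

Every other codeword is an admissible $\bG$, so it lies at distance at least
$\delta(\bF)$. Conversely, let $\bG$ attain the minimum. Since
$\bF(\alpha_j)\ne0$ and $g\neq0$, at most $n+1$ scalars $\beta$ make
$\bG+\beta\bF$ vanish at some $\alpha_j$ or have first entry zero. Take another
$\beta$, divide $\bG+\beta\bF$ by the gcd of its entries and make the first entry
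monic. This gcd is prime to $M$, so we obtain a codeword at distance
$\delta(\bF)$ from $\bF$.
\end{proof}

\subsection{Our results}

We fix $0<\eps\le1$ and set
\[
\rho=1+\min\{\ell,\lfloor1/\eps\rfloor\}.
\]
The results hold under the following constraint. The constant $c(\eps)$ depends
only on $\eps$ and is specified in Subsection~\ref{sub:proof}.

\begin{constraint}\label{cst:main}
The parameters satisfy $L\ge c(\eps)\,n$ and $p\ge c(\eps)\,L$.
\end{constraint}

The first inequality holds for any number of points if all multiplicities are at
least $c(\eps)$. Our main theorem is proved in Section~\ref{sec:analysis}.

\begin{theorem}\label{thm:main}
Assume Constraint~\ref{cst:main}. For every received word $\bR$, the list
\[
\cL=\bigl\{\bF\in\SRF^\infty_\ell(M;d_f,d_g):\
d(\bF,\bR)\le\delta(\bF)-\eps L\bigr\}
\]
has at most $\exp(27\rho/\eps^2)\le\exp(54/\eps^3)$ elements.
\end{theorem}

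The next two theorems, proved in Section~\ref{sec:fixed}, use the same radius for
all codewords.

\begin{theorem}\label{thm:mindist}
Assume Constraint~\ref{cst:main}. For every received word $\bR$, at most
$\exp(54/\eps^2)$ codewords satisfy $d(\bF,\bR)\le L-d_f-d_g+2-\eps L$.
\end{theorem}

\begin{theorem}\label{thm:beyond}
Assume Constraint~\ref{cst:main} and $d_g\le d_f$, and let $t^*=L-d_f-d_g/\ell$.
\begin{enumerate}
\item There is a subcode, containing all but a fraction at most $2^{3-L}$ of the
codewords, that has at most $\exp(27\rho/\eps^2)$ elements within distance
$t^*-2\eps L$ of any received word.
\item Suppose that $1\le\eps L\le d_f$. Every subcode containing at least half of
the codewords has at least $2^{-n-2}q^{\ell(\eps L-1)-1}$ elements within
distance $t^*+\eps L$ of some received word.
\end{enumerate}
\end{theorem}

\begin{exam}
Let $d_f=d_g=L/4$ and $\ell=4$, so that the minimum distance is about $0.5L$. The
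Johnson radius is about $0.29L$. Inequality~\eqref{eq:source} allows about $0.4L$
random evaluation errors, or $0.25L$ valuation errors. Under
Constraint~\ref{cst:main}, and for arbitrary errors of both kinds, lists are
bounded at radius $(0.5-\eps)L$ for the whole code, and at radius
$(0.6875-2\eps)L$ for the subcode of Theorem~\ref{thm:beyond}.
\end{exam}

\subsection{Key equations}

From here to the end of Section~\ref{sec:analysis}, the word $\bR$ is fixed and
$\cL$ is the list of Theorem~\ref{thm:main}. For $0\le s\le\lambda_j$, the
solutions of the key equation at $\alpha_j$ to precision $s$ form the module
\[
\cK_{j,s}=\bigl\{(\varphi,\vpsi)\in\F_q[x]^{\ell+1}:\
T_j^{v_j}\vpsi=\varphi\vr_j\bmod T_j^s\bigr\}.
\]
A codeword $\bF$ lies in $\cK_{j,s}$ exactly when $s\le\mu_j(\bF)$. A pair $(j,s)$
with $1\le s\le\lambda_j$ is called a \emph{level}. There are $L$ levels.

\begin{lemma}\label{lm:modules}
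Let $(j,s)$ be a level.
\begin{enumerate}
\item We have $T_j\cK_{j,s-1}\subseteq\cK_{j,s}\subseteq\cK_{j,s-1}$, and one of
these two inclusions has codimension $1$ over $\F_q$.
\item If $\bF,\bG\in\cK_{j,s}$, then $T_j^s$ divides $[\bF,\bG]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $T=T_j$ and $v=v_j$, and recall that $\vr_j(\alpha_j)\ne0$ if $v>0$. For
$s\le v$, the key equation says that $T^s$ divides $\varphi$. For $s\ge v$, it says
that $\varphi=T^v\varphi'$ with $\vpsi=\varphi'\vr_j\bmod T^{s-v}$. Hence
$\cK_{j,s}$ has codimension $1$ or $\ell$ in $\cK_{j,s-1}$. The inclusions are
clear and their codimensions add up to $\ell+1$, which proves the first point.

The second point is immediate for $s\le v$. For $s>v$, write also $g=T^vg'$. Then
$[\bF,\bG]=T^v(g'\vpsi-\varphi'\vf)$, and the second factor is zero modulo
$T^{s-v}$.
\end{proof}

Put $\cK_{\bF}=\bigcap_j\cK_{j,\mu_j(\bF)}$. We use the definition of $\cL$ only
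through the next lemma, which says that the other solutions of the key equations
satisfied by $\bF$ have large degree.

\begin{lemma}\label{lm:second}
If $\bF\in\cL$, $\bG\in\cK_{\bF}$ and $[\bF,\bG]\ne0$, then $\sd(\bG)\ge\eps L$.
\end{lemma}

\begin{proof}
Suppose that $e=\max\{0,\sd(\bG)\}$ is less than $\eps L$. The polynomial
$Y=\prod_jT_j^{\mu_j(\bF)}$ divides $[\bF,\bG]$ by Lemma~\ref{lm:modules}. By the
definition of $\cL$ and Lemma~\ref{lm:local},
\[
\partial(Y)\ge L-\delta(\bF)+\eps L\ge\partial(\gcd(g,M))+\eps L .
\]
Since $Y$ splits, $Y/\gcd(g,Y)$ has a divisor $Z$ of degree $e$. The identity
\[
g\,(f_a\psi_b-f_b\psi_a)=f_a(g\psi_b-\varphi f_b)-f_b(g\psi_a-\varphi f_a)
\]
shows that $Z$ divides all $2\times2$ minors of the matrix with rows $\bF,\bG$.
Choose a polynomial vector $\vu$ with $\vu\cdot\bF=1$, and let $P$ be the
remainder of $\vu\cdot\bG$ modulo $Z$. The entries of $\bG-(\vu\cdot\bG)\bF$ are
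combinations of the minors, so $\bG=P\bF\bmod Z$.

The vector $\bG'=(\bG-P\bF)/Z$ is therefore polynomial, with $\sd(\bG')\le0$.
Moreover $[\bF,\bG']=[\bF,\bG]/Z$ is nonzero and divisible by $Y/Z$. This gives
$\delta(\bF)\le L-\partial(Y)+e<\delta(\bF)$, a contradiction.
\end{proof}

\section{Analysis of the list size}\label{sec:analysis}

\subsection{Products of determinants}

\begin{defi}
Let $N\ge1$, $k\ge2$ and $m=Nk$. An \emph{$(N,k)$-sample} is a sequence
$\bF_1,\ldots,\bF_m$ of elements of $\cL$, obtained by concatenating $N$ bases of
the same $k$-dimensional subspace $U$ of $\F_q(x)^{\ell+1}$. Repetitions are
allowed.
\end{defi}

Given a sample, put $\cU=U\cap\F_q[x]^{\ell+1}$ and $\cU_{j,s}=U\cap\cK_{j,s}$.
These modules are free of rank $k$. For each level, put
\[
A_{j,s}=\{i:\ \mu_j(\bF_i)\ge s\},\qquad
\kappa_{j,s}=\dim_{\F_q}\cU_{j,s-1}/\cU_{j,s}.
\]
The quotients $\cU_{j,s-1}/\cU_{j,s}$ and $\cU_{j,s}/T_j\cU_{j,s-1}$ embed in the
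corresponding quotients of the modules $\cK$. Lemma~\ref{lm:modules} thus gives
\begin{equation}\label{eq:kappa}
\min\{\kappa_{j,s},\,k-\kappa_{j,s}\}\le1 .
\end{equation}

Every submodule of $\F_q[x]^{\ell+1}$ has a \emph{reduced} basis, that is, a basis
$(\bG_a)$ with $\sd(\sum_aP_a\bG_a)=\max_a\{\partial(P_a)+\sd(\bG_a)\}$ for all
polynomials $P_a$. We identify $\cU$ with $\F_q[x]^k$ through a reduced basis, and
let $\sigma$ be the sum of the values of $\sd$ on that basis. Then
\begin{equation}\label{eq:det}
\partial(\det(\bG_1,\ldots,\bG_k))\le\sum_{a=1}^k\sd(\bG_a)-\sigma
\qquad\text{for all }\bG_1,\ldots,\bG_k\in\cU,
\end{equation}
with equality for a reduced basis of a submodule of rank $k$. These are the
standard properties of row reduced matrices \cite[\S6.3]{Kai80}, applied with a
shift of the degrees. We shall compare the two quantities
\[
D=\sum_{i=1}^m\sd(\bF_i)-N\sigma,\qquad
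E=\frac1k\sum_{(j,s)}\kappa_{j,s}\,|A_{j,s}| .
\]
The first bounds the degree of our products of determinants. The second will
approximate their average number of zeros.

\begin{lemma}\label{lm:gap}
Every $(N,k)$-sample satisfies $D+N(k-1)\eps L\le E\le mL$.
\end{lemma}

\begin{proof}
The upper bound is clear. Fix $i$ and take a reduced basis of
$U\cap\cK_{\bF_i}$. The degree of its determinant is the codimension of this module
in $\cU$. By the Chinese remainder theorem, that codimension is
$\kappa(i)=\sum_j\sum_{s\le\mu_j(\bF_i)}\kappa_{j,s}$.

At most one basis vector is proportional to $\bF_i$. Such a vector is a polynomial
multiple of $\bF_i$, because the entries of $\bF_i$ are coprime. The other basis
vectors have $\sd\ge\eps L$ by Lemma~\ref{lm:second}. Using the equality case
of~\eqref{eq:det} and $\sd(\bF_i)\le0$, we get
\[
\kappa(i)+\sigma\ge\sd(\bF_i)+(k-1)\eps L\ge k\,\sd(\bF_i)+(k-1)\eps L .
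\]
We sum over $i$ and divide by $k$, noting that $\sum_i\kappa(i)=kE$.
\end{proof}

For a field $K$, let $\omega\in(K^k)^{\otimes k}$ be the antisymmetric tensor whose
standard bilinear pairing with $\bG_1\otimes\cdots\otimes\bG_k$ is
$\det(\bG_1,\ldots,\bG_k)$. The symmetric group $S_m$ permutes the factors of
$(K^k)^{\otimes m}$. Let $H_K$ be the span of the orbit of $\omega^{\otimes N}$,
and write $H=H_{\F_q}$. The same pairing defines an $\F_q$-linear map
\[
\ev:H\longrightarrow\F_q[x],\qquad
\ev(\xi)=\xi\cdot(\bF_1\otimes\cdots\otimes\bF_m).
\]
Its image is spanned by the products of $N$ determinants in which each index $i$
occurs once. By~\eqref{eq:det}, it consists of polynomials of degree at most $D$.
By the definition of a sample, $\ev(\omega^{\otimes N})\ne0$.

\subsection{Orders of vanishing}

Let $A\subseteq\{1,\ldots,m\}$ and let $\theta=(\theta_1\ge\theta_2\ge\cdots)$ be a
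partition of $|A|$, with irreducible character $\chi_\theta$. Let $S_A$ be the
group of permutations of $A$, and consider its central idempotent
\[
e_{A,\theta}=\frac{\chi_\theta(1)}{|A|!}\sum_{\tau\in S_A}\chi_\theta(\tau)\,\tau
\ \in\ \mathbb{Z}[1/m!][S_m].
\]
It acts on $(K^k)^{\otimes m}$ and on $H_K$ if $K$ has characteristic $0$ or greater
than $m$. We use the following standard facts \cite[Lecture~4]{FH91}.
\begin{enumerate}
\item[(S1)] For fixed $A$, the $e_{A,\theta}$ are orthogonal idempotents with sum
$1$. They are symmetric for the standard pairing. If $A'\subseteq A$, then
$e_{A',\theta'}$ and $e_{A,\theta}$ commute.
\item[(S2)] (Young's rule.) Consider a tensor product of vectors in which more than
$\theta_1+\cdots+\theta_b$ of the positions in $A$ are filled from a set of $b$
vectors. Then $e_{A,\theta}$ annihilates it. In particular, only partitions with at
most $k$ parts have nonzero action on $(K^k)^{\otimes m}$.
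\item[(S3)] The sum of the transpositions of $S_A$ acts on the image of
$e_{A,\theta}$ as the scalar $\frac12\sum_b\theta_b(\theta_b+1-2b)$.
\end{enumerate}

For $0\le\kappa\le k$, put $w_\kappa(\theta)=\sum_{b>k-\kappa}\theta_b$. For each
$j$, the sets $A_{j,1}\supseteq A_{j,2}\supseteq\cdots$ are nested. By (S1), the
products $\prod_se_{A_{j,s},\theta^{(s)}}$, with one partition $\theta^{(s)}$ for
each $1\le s\le\lambda_j$, are orthogonal idempotents with sum $1$. We give such a
product the weight $\sum_sw_{\kappa_{j,s}}(\theta^{(s)})$, and let $P_{j,a}$ be the
sum of the products of weight at least $a$. Then $P_{j,a}$ is a symmetric
idempotent, and
\begin{equation}\label{eq:sumP}
\sum_{a\ge1}P_{j,a}=\sum_{s=1}^{\lambda_j}\sum_\theta
w_{\kappa_{j,s}}(\theta)\,e_{A_{j,s},\theta}.
\end{equation}
These operators have constant coefficients, although the modules $\cK_{j,s}$ depend
on the polynomials $\vr_j$. This is what will allow us to use a Wronskian.

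\begin{lemma}\label{lm:vanish}
If $p>m$, then $T_j^a$ divides $\ev(\xi)$ for every $\xi\in P_{j,a}H$.
\end{lemma}

\begin{proof}
Put $\mathcal{X}_s=\bigotimes_i\cU_{j,\min\{s,\mu_j(\bF_i)\}}$. Then
$\mathcal{X}_0=\cU^{\otimes m}$ and
$\bF_1\otimes\cdots\otimes\bF_m\in\mathcal{X}_{\lambda_j}$. Fix $s\ge1$ and write
$A=A_{j,s}$, $\kappa=\kappa_{j,s}$. We claim that
\begin{equation}\label{eq:step}
e_{A,\theta}\,\mathcal{X}_s\subseteq T_j^{w_\kappa(\theta)}\,\mathcal{X}_{s-1}.
\end{equation}
The modules $\mathcal{X}_s$ and $\mathcal{X}_{s-1}$ have the same factors outside
$A$. At the positions in $A$, their factors are $\cU_{j,s}$ and $\cU_{j,s-1}$
respectively. By the Smith normal form, $\cU_{j,s-1}$ has a basis
$\bG_1,\ldots,\bG_k$ such that
\[
\bG_1,\ \ldots,\ \bG_{k-\kappa},\ T_j\bG_{k-\kappa+1},\ \ldots,\ T_j\bG_k
\]
is a basis of $\cU_{j,s}$. Consider a generator of $\mathcal{X}_s$ whose factors in
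$A$ belong to the latter basis. If $e_{A,\theta}$ does not annihilate it, then by
(S2) at least $w_\kappa(\theta)$ of these factors are among the last $\kappa$
vectors. The generator then lies in $T_j^{w_\kappa(\theta)}\mathcal{X}_{s-1}$, which
is stable under $S_A$. This proves~\eqref{eq:step}.

Applying~\eqref{eq:step} for $s=\lambda_j,\ldots,1$ shows that
$P_{j,a}(\bF_1\otimes\cdots\otimes\bF_m)\in T_j^a\,\cU^{\otimes m}$. The lemma
follows because $P_{j,a}$ is symmetric.
\end{proof}

A single determinant already bounds the dimension spanned by the list. This is why
our results are uniform in $\ell$.

\begin{lemma}\label{lm:rank}
If $p>1/\eps+2$, then $\cL$ spans a space of dimension at most $\rho$ over
$\F_q(x)$.
\end{lemma}

\begin{proof}
The dimension is at most $\ell+1$. If it is at least $k=\lfloor1/\eps\rfloor+2$,
there is a $(1,k)$-sample. The tensor $\omega$ is fixed by $e_{A,\theta}$ for
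$\theta=(1,\ldots,1)$. For this partition,
\[
w_\kappa(\theta)=\max\{0,|A|+\kappa-k\}\ge\frac{\kappa|A|}{k}-\min\{\kappa,k-\kappa\}.
\]
By Lemma~\ref{lm:vanish} and~\eqref{eq:kappa}, the nonzero polynomial $\ev(\omega)$
has at least $E-L$ zeros, counted with multiplicity. So $E-L\le D$, and
Lemma~\ref{lm:gap} gives $(k-1)\eps\le1$, a contradiction.
\end{proof}

\subsection{Choice of the sample}

We now fix
\begin{equation}\label{eq:param}
\eta=\frac{\eps^2}{32\rho},\qquad N=\lceil\eta^{-2}\rceil .
\end{equation}
The \emph{agreement vector} $\va(\bF)\in\{0,1\}^L$ of a codeword has entry $1$ at the
level $(j,s)$ exactly when $s\le\mu_j(\bF)$.

\begin{defi}
An $(N,k)$-sample is \emph{balanced} if, for some $\bar\va\in\mathbb{R}^L$, the
$L\times m$ matrix $B$ with columns $\va(\bF_i)-\bar\va$ has operator norm
$\|B\|\le\sqrt{2\eta mL}$.
\end{defi}

\begin{lemma}\label{lm:sample}
If $p>1/\eps+2$ and $\#\cL>\exp(27\rho/\eps^2)$, then there is a balanced
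$(N,k)$-sample with $2\le k\le\rho$.
\end{lemma}

\begin{proof}
Let $\Gamma=\ln(4N\rho)$. From $\rho\le2/\eps$ we get $4N\rho\le32800\,\eps^{-7}$, and
hence $\Gamma\le11/\eps^2$. Put $\vb(\bF)=\va(\bF)/\sqrt L$, a vector of norm at most
$1$. For $\vw\in\mathbb{R}^L$ and a subspace $U$ spanned by a nonempty subset of
$\cL$, put
\[
\Theta(U,\vw)=\ln\sum_{\bF\in\cL\cap U}e^{\vw\cdot\vb(\bF)}
\ -\ \frac\eta2\|\vw\|^2-\Gamma\dim U .
\]
There are finitely many $U$, and $\Theta$ tends to $-\infty$ as
$\|\vw\|\to\infty$. We can thus fix a pair $(U,\vw)$ at which $\Theta$ is maximal.

By Lemma~\ref{lm:rank}, the value of $\Theta$ at the span of $\cL$ and the zero vector
is at least $\ln\#\cL-\rho\Gamma>16\rho/\eps^2=1/(2\eta)$. A line contains only one
codeword, so the value of $\Theta$ at a line is at most
$\max_y(y-\eta y^2/2)=1/(2\eta)$. Hence $k=\dim U$ satisfies $2\le k\le\rho$.

Let $\pi$ be the probability distribution on $\cL\cap U$ proportional to
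$e^{\vw\cdot\vb(\bF)}$. Let $\bar\vb$ and $\Sigma$ be the mean and the covariance
matrix of $\vb(\bF)$ under $\pi$. The Hessian of $\Theta$ in $\vw$ is $\Sigma-\eta I$,
so maximality gives $\|\Sigma\|\le\eta$. Moreover, every proper subspace $U'$ of $U$
satisfies $\pi(U')\le e^{-\Gamma}$. Indeed, either $\cL\cap U'$ is empty, or we can
compare $\Theta(U,\vw)$ with the value at the span of $\cL\cap U'$ and the same $\vw$.

Draw $\bF_1,\ldots,\bF_m$ independently from $\pi$, and cut the sequence into $N$
blocks of length $k$. Each vector falls in the span of its predecessors in the block
with probability at most $e^{-\Gamma}$. So all blocks are bases of $U$, except with
probability at most $me^{-\Gamma}\le1/4$.

The vectors $\vz_i=\vb(\bF_i)-\bar\vb$ have entries of size at most $1/\sqrt L$, hence
norm at most $1$. The matrix $\widehat\Sigma=\frac1m\sum_i\vz_i\vz_i^{\mathsf T}$ has
mean $\Sigma$. By independence, the expected square of the Frobenius norm of
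$\widehat\Sigma-\Sigma$ is at most $1/m$. So $\|\widehat\Sigma\|\le2\eta$, except with
probability at most $1/(m\eta^2)\le1/2$.

Some outcome has both properties. With $\bar\va=\sqrt L\,\bar\vb$ we have
$BB^{\mathsf T}=mL\widehat\Sigma$, so this outcome is a balanced sample.
\end{proof}

\subsection{Average order of vanishing}

We have no information on the kernel of $\ev$, so we need an estimate valid in every
quotient of $H$. The operators $P_{j,a}$ depend only on the sets $A_{j,s}$ and the
integers $\kappa_{j,s}$. We may therefore let them act over $\CC$, where they are
orthogonal projectors for the standard Hermitian product.

\begin{lemma}\label{lm:hermitian}
For a balanced $(N,k)$-sample with $k\le\rho$, every unit vector $\xi\in H_\CC$
satisfies
\[
\sum_{j=1}^n\sum_{a\ge1}\langle P_{j,a}\xi,\xi\rangle\ge E-\frac{\eps mL}{4}.
\]
\end{lemma}

\begin{proof}
Let $X$ range over a basis of the traceless Hermitian $k\times k$ matrices that is
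orthonormal for the trace form. Then $\sum_XX^2=(k-1/k)I$, and $\sum_XX\otimes X$ is
the exchange of the two factors minus $I/k$. Write $X^{(i)}$ for $X$ acting on the
$i$-th factor of $(\CC^k)^{\otimes m}$, and consider the Casimir operator
\[
J_A=\sum_X\Bigl(\sum_{i\in A}X^{(i)}\Bigr)^2
=k|A|-\frac{|A|^2}{k}+2\sum_{\substack{i<i'\\ i,i'\in A}}(i\ i').
\]
For a partition $\theta$ of $|A|$ with at most $k$ parts, define $\Delta(\theta)\ge0$
by $\Delta(\theta)^2=\sum_{b=1}^k(\theta_b-|A|/k)^2$. By (S3), $J_A$ acts on the image
of $e_{A,\theta}$ as the scalar
\[
\Delta(\theta)^2+\sum_{b=1}^k\theta_b(k+1-2b)\ \ge\ \Delta(\theta)^2,
\]
where the inequality holds because $\theta$ is nonincreasing.

For $\kappa=0,1,k-1,k$, the value of $w_\kappa(\theta)$ is respectively $0$,
$\theta_k$, $|A|-\theta_1$ and $|A|$. In each case
$w_\kappa(\theta)\ge\kappa|A|/k-\Delta(\theta)$. As
$\sum_\theta\|e_{A,\theta}\xi\|^2=1$, the Cauchy--Schwarz inequality gives
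\begin{equation}\label{eq:onelevel}
\sum_\theta w_\kappa(\theta)\,\|e_{A,\theta}\xi\|^2
\ge\frac{\kappa|A|}{k}-\langle J_A\xi,\xi\rangle^{1/2}.
\end{equation}

The elements of $H_\CC$ are invariant under $\mathrm{SL}_k(\CC)$, so
$\sum_{i=1}^mX^{(i)}\xi=0$. The row $(j,s)$ of $B$ is the indicator vector of $A_{j,s}$
minus a constant vector. Therefore
\begin{align*}
\sum_{(j,s)}\langle J_{A_{j,s}}\xi,\xi\rangle
&=\sum_X\sum_{(j,s)}\Bigl\|\sum_{i=1}^mB_{(j,s),i}\,X^{(i)}\xi\Bigr\|^2\\
&\le\|B\|^2\sum_X\sum_{i=1}^m\|X^{(i)}\xi\|^2\ \le\ 2\eta mL\cdot mk .
\end{align*}
By Cauchy--Schwarz over the $L$ levels and~\eqref{eq:param},
\[
\sum_{(j,s)}\langle J_{A_{j,s}}\xi,\xi\rangle^{1/2}\le mL\sqrt{2\eta k}\le\frac{\eps mL}{4}.
\]
By~\eqref{eq:kappa}, inequality~\eqref{eq:onelevel} applies at every level. Summing it
over the levels and using~\eqref{eq:sumP} proves the lemma.
\end{proof}

\begin{lemma}\label{lm:quotient}
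There is a number $p_0(N,k)>m$ with the following property. If $p\ge p_0(N,k)$ and
$k\le\rho$, then for every balanced $(N,k)$-sample and every subspace $W$ of $H$,
\begin{equation}\label{eq:quotient}
\sum_{j=1}^n\sum_{a\ge1}\dim\frac{P_{j,a}H+W}{W}
\ \ge\ \Bigl(E-\frac{\eps mL}{4}\Bigr)\dim\frac{H}{W}.
\end{equation}
\end{lemma}

\begin{proof}
We first prove~\eqref{eq:quotient} for a subspace $W$ of $H_\CC$. Let $\Pi$ be the
orthogonal projector of $H_\CC$ onto $W^\perp$. The eigenvalues of $\Pi P_{j,a}\Pi$ lie
in $[0,1]$, so
\[
\dim\frac{P_{j,a}H_\CC+W}{W}=\rank(\Pi P_{j,a})\ge\rank(\Pi P_{j,a}\Pi)
\ge\tr(\Pi P_{j,a}\Pi).
\]
We compute these traces in an orthonormal basis of $W^\perp$ and apply
Lemma~\ref{lm:hermitian} to each basis vector. This gives~\eqref{eq:quotient} over
$\CC$.

We now pass to characteristic $p$. There are finitely many chains of distinct subsets
of $\{1,\ldots,m\}$, and by (S1) repeating a subset in a chain creates no new nonzero
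product of idempotents. So all the $P_{j,a}$ belong to a finite set
$\mathcal{P}\subset\mathbb{Z}[1/m!][S_m]$ that depends only on $m$.

For a field $K$ of characteristic $0$ or greater than $m$, define the \emph{profile} of
a subspace $W$ of $H_K$ to be the family of integers $\dim H_K$, $\dim W$ and
$\dim(PH_K+W)$ for $P\in\mathcal{P}$. These integers are at most $k^m$, so finitely
many profiles are possible. The existence of a subspace with a given profile is a
first-order sentence in the language of rings. By the Lefschetz principle
\cite[\S2.2]{Mar02}, a sentence that is false in $\CC$ is false in $\overline{\F}_p$ for
all large $p$.

Hence, for $p$ beyond a bound depending only on $N$ and $k$, every profile that occurs
over $\overline{\F}_p$ also occurs over $\CC$. Profiles are unchanged by extending
scalars from $\F_q$ to $\overline{\F}_p$. Since~\eqref{eq:quotient} depends on $W$ only
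through its profile, the lemma follows.
\end{proof}

\subsection{Bound on the list size}\label{sub:proof}

The last ingredient is the Wronskian inequality of \cite{GK16}, essentially in the form
of \cite[Lemma~2.5]{LGZ26}. We recall its proof.

\begin{lemma}\label{lm:wronskian}
Let $Q\subset\F_q[x]$ be a space of dimension $h\ge1$ whose elements have degree at most
$D<p$. Then
\[
\sum_{j=1}^n\sum_{a\ge1}\dim\bigl(Q\cap T_j^a\F_q[x]\bigr)\le hD+n\binom h2 .
\]
\end{lemma}

\begin{proof}
Up to a nonzero scalar, the Wronskian of a basis of $Q$ does not depend on the basis.
Take a monic basis with distinct degrees. These degrees are distinct modulo $p$, and
their Vandermonde determinant is the leading coefficient of the Wronskian. So the
Wronskian is nonzero, of degree at most $hD$.

Now take a basis with distinct orders of vanishing $o_1,\ldots,o_h$ at $\alpha_j$. The
inner sum in the statement equals $\sum_bo_b$, and the Wronskian vanishes at $\alpha_j$
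to order at least $\sum_bo_b-\binom h2$. Summing over $j$ gives the result.
\end{proof}

We can now specify the constant of Constraint~\ref{cst:main}. We take $c(\eps)$ strictly
larger than
\[
1/\eps+2,\qquad 16^{1/\eps},\qquad N\rho,\qquad 2\rho^{N\rho}/\eps,\qquad p_0(N,k),
\]
for all integers $2\le k\le\rho\le1+1/\eps$, with $N$ given by~\eqref{eq:param}. These
are finitely many numbers, depending only on $\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\#\cL>\exp(27\rho/\eps^2)$. Lemma~\ref{lm:sample} gives a balanced
$(N,k)$-sample with $2\le k\le\rho$. The space $Q=\ev(H)$ has dimension $h$ with
$1\le h\le k^m\le\rho^{N\rho}$. By Lemma~\ref{lm:gap} and Constraint~\ref{cst:main}, its
elements have degree at most $D\le mL<p$.

Let $W=\ker\ev$. By Lemma~\ref{lm:vanish}, $\ev$ embeds $(P_{j,a}H+W)/W$ in
$Q\cap T_j^a\F_q[x]$. Combining Lemmas~\ref{lm:quotient} and~\ref{lm:wronskian} and
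dividing by $h$, we obtain
\[
E-\frac{\eps mL}{4}\le D+\frac{n(h-1)}{2}.
\]
On the other hand, Lemma~\ref{lm:gap} gives $E-D\ge N(k-1)\eps L\ge\eps mL/2$. Hence
$\eps mL/4<nh/2$, and so $L<2n\rho^{N\rho}/\eps<c(\eps)\,n$. This contradicts
Constraint~\ref{cst:main}.
\end{proof}

\begin{remark}
The proof needs an average multiplicity of $\exp(O(\eps^{-7}\ln(2/\eps)))$. The
characteristic must exceed both $N\rho L=O(\eps^{-7}L)$ and the constants $p_0(N,k)$,
which we have not estimated.
\end{remark}

\section{The case of a fixed radius}\label{sec:fixed}

\subsection{Up to the minimum distance}

\begin{proof}[Proof of Theorem~\ref{thm:mindist}]
We reduce to $\ell=1$. Let $\cL'$ be the set of codewords in the statement. Over a large
enough finite extension of $\F_q$, there is a constant vector $\vu$ of length $\ell$ such
that
\begin{itemize}
\item $\vu\cdot\vr_j(\alpha_j)\ne0$ whenever $v_j>0$;
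\item $\vu\cdot\vf(\beta)\neq0$ for every $(g,\vf)\in\cL'$ and every root $\beta$ of $g$;
\item $\vu\cdot[\bF,\bF']\ne0$ for all distinct $\bF,\bF'\in\cL'$.
\end{itemize}
Indeed, each of these finitely many conditions excludes a proper subspace. The vectors
$(g,\vu\cdot\vf)$ are then distinct codewords of $\SRF^\infty_1(M;d_f,d_g)$ over the
extension, and $(v_j,\vu\cdot\vr_j)_j$ is a received word. No distance has increased. By
Lemma~\ref{lm:local}, all these codewords belong to the list of Theorem~\ref{thm:main},
which applies with $\rho=2$.
\end{proof}

\subsection{Beyond the minimum distance}

Assume that $d_g\le d_f$, and put $S=q^{\ell d_f+d_g-1}$. The code has at least $S/2$
elements. This is clear if $d_g=1$. Otherwise, choose $g$ monic of degree $d_g-1$ and
$\vf$ of degree less than $d_f$, uniformly among the $S$ possibilities. Then $g$ and
$g+(f_1\bmod g)$ are independent uniform monic polynomials of the same positive degree.
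Such polynomials are coprime with probability $1-1/q\ge1/2$.

The next lemma shows that most codewords have local distance at least about $t^*$.

\begin{lemma}\label{lm:typical}
If $d_g\le d_f$, then at most $2^{L+2}q^{-\eps L/2}S$ codewords satisfy
$\delta(\bF)\le t^*-\eps L$.
\end{lemma}

\begin{proof}
Call these codewords bad, and put $t=\lceil d_f+d_g/\ell+\eps L\rceil$. Fix a monic
denominator $g$, and put $g_0=\gcd(g,M)$ and $z=d_g-1-\partial(g/g_0)$. If $(g,\vf)$ is
bad, then
\[
g\vpsi-\varphi\vf=Y\vw
\]
for some $(\varphi,\vpsi)$ meeting the degree bounds, some monic divisor $Y$ of $M$ of
degree $t$, and some $\vw\ne0$ of degree at most $d_f+d_g-2-t$.

There are at most $2^Lq^{d_g}$ pairs $(Y,\varphi)$. Fix one, and let
$g_1=\gcd(g,\varphi)$. Then $g_1/\gcd(g_1,Y)$ divides $\vw$ and has degree at least
$\partial(g_1)-\partial(g_0)$. This leaves at most
\[
q^{\ell(d_f+d_g-1-t-\partial(g_1)+\partial(g_0))}
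\]
choices of $\vw\neq0$. Each choice determines $\vf$ modulo $g/g_1$, because $\varphi/g_1$
is invertible modulo $g/g_1$. Since $\partial(g)\le d_f$, it accounts for a fraction
$q^{-\ell(\partial(g)-\partial(g_1))}$ of the $q^{\ell d_f}$ numerators. Altogether, the
fraction of numerators giving a bad codeword is at most
\[
2^Lq^{d_g+\ell(d_f-t+z)}\le2^Lq^{-\ell(\eps L-z)} .
\]

There are at most $2q^{d_g-1}$ monic denominators. Those with $z\le\eps L/2$ thus
contribute at most $2^{L+1}q^{-\eps L/2}S$ bad codewords. Any other denominator is the
product of a monic divisor of $M$ and a monic polynomial of degree less than
$d_g-1-\eps L/2$. There are at most $2^{L+1}q^{d_g-1-\eps L/2}$ of these, and they
contribute at most $2^{L+1}q^{-\eps L/2}S$ codewords in all.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beyond}]
For the first point, keep the codewords with $\delta(\bF)>t^*-\eps L$.
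Constraint~\ref{cst:main} gives $q^{\eps/2}\ge4$. By Lemma~\ref{lm:typical}, the fraction
of codewords discarded is at most $2^{L+3}4^{-L}=2^{3-L}$. A remaining codeword within
distance $t^*-2\eps L$ of $\bR$ satisfies $d(\bF,\bR)\le\delta(\bF)-\eps L$, so
Theorem~\ref{thm:main} applies.

For the second point, put $t=\lceil d_f+d_g/\ell-\eps L\rceil$. The hypotheses give
$0\le t\le L$, so we can choose $0\le s_j\le\lambda_j$ with $\sum_js_j=t$. Classify the
codewords by their encodings at the precisions $s_j$ in place of $\lambda_j$. The number
of classes is at most
\[
\prod_{j=1}^n\ \sum_{v=0}^{s_j}q^{\ell(s_j-v)}\le2^nq^{\ell t}.
\]
If $\bF$ and $\bF'$ are in the same class, then $\prod_jT_j^{s_j}$ divides $[\bF,\bF']$,
so their distance is at most $L-t\le t^*+\eps L$. The subcode has at least $S/4$ elements.
Hence some class contains at least
\[
2^{-n-2}q^{-\ell t}S\ge2^{-n-2}q^{\ell(\eps L-1)-1}
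\]
of them. Any member of this class is a suitable received word.
\end{proof}

\end{document}
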